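# Inferring Plaid Models with Almost as Many Parameters as Entries: Smoothed and Average-Case Algorithms for High-Precision Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a plaid model to an $m\times n$ gene-expression matrix is NP-hard. We study the problem when the numerical parameters of the model are independently perturbed and the data are accurate to polynomially many bits. The following results hold for every fixed $\varepsilon>0$. (1) Let an adversary choose uniform layers, and flip their memberships at random, with $O(\log mn)$ expected flips per layer. If the number of layers is at most the number of observed entries minus $\varepsilon mn$, then with high probability the observed part of every layer is found in polynomial time, and the smallest model is unique on the observed entries. (2) Random layers with gene effects, condition effects or both are recovered from a complete matrix in polynomial time, with high probability, if the expected number of parameters is at most $(1-\varepsilon)mn$. Here each side of a layer may range from logarithmic size to an inverse-logarithmic fraction of the matrix. (3) The leading constant in both bounds is optimal. In (1), polynomial precision is necessary, and the problem is NP-hard under randomized reductions if the memberships are not perturbed.

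**Key Words.** Plaid model, Biclustering, Smoothed analysis, Polynomial-time algorithm, Identifiability, Lattice reduction, Missing data.

## 1. Introduction

A gene usually takes part in several biological processes, each of which is active under only some conditions. The plaid model of Lazzeroni and Owen [15] expresses this by writing an $m\times n$ gene-expression matrix as a sum of overlapping layers. Each layer is supported on a submatrix, where it is either constant or built from gene effects and condition effects. Tan, Chua, Zhang and Zhu [22] proved that it is NP-hard to decide whether $K$ constant layers suffice. Their theorem leaves open the question behind the model. If a matrix does consist of layers, when can they be found, and how many of them can one matrix reveal?

For layers of unrestricted size, the methods we know of stop near the rank of the matrix. Factorization methods with binary factors [3], [13], [20] need linearly independent factors, so $K$ cannot exceed the dimensions of the matrix. The entries can also be viewed as subset sums of unknown weights [18], but the polynomial-time method for that problem [5] requires $K=O(\sqrt{mn})$. More blocks can be recovered when they are random and of constant size [2]. On the other hand, a matrix has $mn$ entries, so counting leaves room for almost $mn$ parameters. We show that polynomial-time algorithms reach this limit under the assumptions described below.

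Both of our algorithms assume that the parameters carry about $4(mn)^2\log_2(mn)$ random bits each, and that the data are accurate to that precision. This is far beyond the accuracy of a microarray, so the results concern the complexity of the model and are not laboratory procedures. Under this assumption, lattice reduction finds the linear span of the layers. We adapt this step from Nguyen and Stern [18] and Lagarias and Odlyzko [14]; see [23] for a related use in clustering. The main work is to extract the layers from their span.

In Section 3 we treat uniform layers, the case shown hard in [22], by smoothed analysis [21]. An adversary chooses the layers and the missing entries, and $O(\log mn)$ memberships of each layer are then flipped at random. We recover up to $(1-\varepsilon)mn$ layers, less one for each missing entry. The closest earlier work is on recovering *generic real* rank-one matrices from a given span. Johnston, Lovitz and Vijayaraghavan [11] handle about $mn/4$ matrices. Dastidar, Weicht and Wein [7] raise this to about $mn/2$ and show that the same algorithm fails beyond about $mn/\sqrt2$. Equations of higher degree are used in [8] to certify that a generic subspace of dimension $(1-\varepsilon)mn$ contains no rank-one matrix. Our algorithm is a higher-degree form of that in [11]. Its analysis cannot rest on genericity, which says nothing about 0–1 vectors with a few random flips.

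In Section 4 we treat the other three forms of layer, for random supports of moderate size and complete data. The span now contains infinitely many rank-one directions, so the preceding method does not apply. We prove that the layers remain linearly independent until the number of parameters is almost $mn$. The proof trades layers for genes and conditions along a random walk. Comparing systems of neighboring sizes is familiar from work on the rank of sparse random matrices [4], but the inequality that drives our walk appears to be new. Section 5 examines the necessity of the assumptions.

Background on monomial orders and on NP-hardness can be found in [6] and [10].

## 2. The Plaid Model Inference Problem

### 2.1. Definitions

There are $m\ge2$ genes and $n\ge2$ conditions, and $N=mn$. We write $u\otimes v$ for the matrix $uv^T$, $e_i$ for a unit vector, and $\mathbb R^X$ for the space of vectors supported on $X$.

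Layer $k$ has a gene set $X_k$ and a condition set $Y_k$, with indicator vectors $u_k$ and $v_k$. It contributes a matrix $B_k$ that vanishes outside $X_k\times Y_k$ and lies in a space $E_k$ determined by the form of the layer.

| Form | Entry on $X_k\times Y_k$ | Space $E_k$ |
|---|---|---|
| uniform | $b_k$ | $\mathbb R\,(u_k\otimes v_k)$ |
| gene effects | $\alpha_{ik}$ | $\mathbb R^{X_k}\otimes v_k$ |
| condition effects | $\beta_{jk}$ | $u_k\otimes\mathbb R^{Y_k}$ |
| both effects | $\alpha_{ik}+\beta_{jk}$ | $\mathbb R^{X_k}\otimes v_k+u_k\otimes\mathbb R^{Y_k}$ |

These are the four forms of [15] and [22], with the mean of a layer absorbed into its effects. The numbers $b_k,\alpha_{ik},\beta_{jk}$ are the *parameters*, and $\sum_k\dim E_k$ is the number of *free parameters*.

**Plaid Model Inference**

*Instance:* A set $\Omega$ of observed cells, a rational $\eta>0$, and a rational array $\tilde A$ on $\Omega$ within Euclidean distance $\eta$ of the restriction of $A=\sum_{k=1}^KB_k$.

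*Question:* Find the layers.

The error $\tilde A-A$ may be adversarial, and $K$ is not given. Put $\nu=\lceil4N^2\log_2N\rceil$.

**Precision Assumption.** Given the sets $X_k$ and $Y_k$, the parameters are independent, and each lies in any given closed interval of length $\eta$ with probability at most $2^{-\nu}$.

For example, arbitrary parameters may be perturbed uniformly within intervals of length $2^\nu\eta$. They may also be uniform on $2^\nu$ consecutive integers, with exact data and $\eta=1/2$.

Throughout, $0<\varepsilon<1$ is fixed and $\Lambda=C\ln N$, where $C$ is a large constant depending only on $\varepsilon$. A quantity is *negligible* if it is at most $N^c\exp(-\Lambda/c)$, where $c>0$ depends on $\varepsilon$ but not on $C$. A sum of $N^{O_\varepsilon(1)}$ such quantities is negligible. We choose $C$ last, so that the total of the negligible failure probabilities is at most $1/(2N)$. The hypotheses of Theorems 3.1 and 4.1 imply $m,n\ge\Lambda$, so in their proofs $m$ and $n$ exceed any required function of $\varepsilon$.

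### 2.2. Recovering the Span

Let $W\subseteq\mathbb R^\Omega$ be the restriction of $\sum_kE_k$ to $\Omega$.

LEMMA 2.1. *Fix the layers and make the Precision Assumption. With probability at least $1-2^{-N^2}$, the following hold.*

*(i) A deterministic polynomial-time algorithm computes a basis of $W$.*

*(ii) Every subspace $W'$ that is spanned by 0–1 arrays and lies within distance $\eta$ of $\tilde A$ contains $W$.*

PROOF. For $x\in\mathbb Z^\Omega$, let $\hat x=(x,\langle\tilde A,x\rangle/\eta)$. These vectors form a lattice. Put $R=N^{2N}$, and call $x$ *short* if $\|\hat x\|\le R$. A short vector satisfies $\|x\|\le R$ and $|\langle A,x\rangle|\le2R\eta$.

Each parameter is the coefficient of a 0–1 array in $A$, and these arrays span $W$. If $x\notin W^\perp$, some parameter therefore has a non-zero integer coefficient in $\langle A,x\rangle$. Conditioning on the other parameters gives $\Pr(|\langle A,x\rangle|\le2R\eta)\le4R\,2^{-\nu}$. Hence every short vector lies in $W^\perp$, except with probability $(2R+1)^N4R\,2^{-\nu}\le2^{-N^2}$. Assume this from now on.

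Let $W'$ be as in (ii). By Cramer's rule and Hadamard's inequality, $W'^\perp$ has a basis of integer vectors of length at most $N^N$. Each such vector has $|\langle\tilde A,x\rangle|\le\eta\|x\|$, so $\|\hat x\|\le\sqrt2N^N$ and $x$ is short. Thus $W'^\perp\subseteq W^\perp$, which proves (ii).

The algorithm of [16] finds in polynomial time a basis of our lattice with the following property. If the lattice has $t$ independent vectors of length at most $H$, then the first $t$ basis vectors have length at most $2^{(N-1)/2}H$. Taking $W'=W$ above, we see that at least $\dim W^\perp$ basis vectors are short. The short basis vectors therefore give a basis of $W^\perp$. □

## 3. Inferring Uniform Layers

### 3.1. The Result

THEOREM 3.1. *For every $\varepsilon$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Fix any $\Omega$, and consider*
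$$K\le|\Omega|-\varepsilon mn$$
*uniform layers. Suppose that all coordinates of the $u_k$ and $v_k$ are independent. Suppose that each coordinate of a $u_k$ takes each of the values 0 and 1 with probability at least $\Lambda/m$, and each coordinate of a $v_k$ does so with probability at least $\Lambda/n$. Under the Precision Assumption, the following hold with probability at least $1-1/N$.*

*(i) The algorithm outputs the $K$ sets $(X_k\times Y_k)\cap\Omega$.*

*(ii) Every model with at most $K$ uniform layers that is within distance $\eta$ of $\tilde A$ has exactly these sets as the observed parts of its layers.*

*(iii) If $\Omega$ contains at least an $\varepsilon$ fraction of every row and every column, the algorithm also outputs all pairs $(X_k,Y_k)$.*

The hypothesis holds if one starts from arbitrary layers and flips gene memberships with probability $\Lambda/m\le1/2$ and condition memberships with probability $\Lambda/n\le1/2$. By (ii), the output also gives the layers of the best least-squares fit with $K$ uniform layers.

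Let $y_k$ be the restriction of $u_k\otimes v_k$ to $\Omega$. We work with polynomials in variables $x_{ij}$, $(i,j)\in\Omega$. Let $\psi$ be the substitution $x_{ij}\mapsto\xi_i\zeta_j$, and let $I$ be its kernel. Every member of $I$ vanishes on the observed part of every rank-one matrix. We will show that these equations single out the $y_k$ in $W$ in bounded degree.

For an $s$-dimensional space $L$ of linear forms, let $S^h(L)$ be the span of the products of $h$ members of $L$. Its dimension is $\binom{s+h-1}{h}$. The *codensity* of a subspace of $S^h(L)$ is its codimension divided by $\dim S^h(L)$.

Put $d=\lceil6/\varepsilon\rceil$, so that $d!\,\varepsilon^d\ge8$. If $s\ge\varepsilon N$, then
$$\dim\psi(S^d(L))\le\binom{m+d-1}{d}\binom{n+d-1}{d}\le\frac{2N^d}{(d!)^2}\le\frac14\dim S^d(L).\tag{1}$$
Thus $I\cap S^d(L)$ has codensity at most $1/4$. A count of this kind underlies the relinearization method of Kipnis and Shamir [12].

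### 3.2. Two Properties of a Perturbed Layer

The first lemma says that a perturbed layer is rarely a common zero of a large space of polynomials. The tree in its proof is related to the echelon trees used in [1] for multilinear forms.

LEMMA 3.1. *Let $1\le h\le d$, and let $\alpha>0$ depend only on $\varepsilon$. Let $Q$ be a fixed space of polynomials that are homogeneous of degree $h$ in $\xi$ and of degree $h$ in $\zeta$, with $\dim Q\ge\alpha N^h$. The probability that all of $Q$ vanishes at $(u_k,v_k)$ is negligible.*

PROOF. Use the lexicographic order with $\xi_1>\dots>\xi_m>\zeta_1>\dots>\zeta_n$. The members of $Q$ have $\dim Q$ distinct leading monomials. List the variables of each from largest to smallest, obtaining a sequence in $[m]^h\times[n]^h$. At most $h^2(1/m+1/n)N^h$ sequences repeat a variable. We discard these, and at least $\alpha N^h/2$ remain.

Let $n_j=m$ for $j\le h$ and $n_j=n$ for $j>h$, and put $\beta=\alpha/(8h)$. While some prefix of length $j<2h$ has at least one but fewer than $\beta n_{j+1}$ one-step extensions, discard all sequences with that prefix. The prefixes of any one length account for at most $\beta N^h$ discarded sequences, so some sequences survive. Their prefixes form a tree in which every node of depth $j<2h$ has at least $\beta n_{j+1}$ children.

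For each leaf $(t_1,\dots,t_{2h})$, fix $g_0\in Q$ with leading monomial $t_1\cdots t_{2h}$. Since the order is lexicographic, we can write successively
$$g_{j-1}=t_jg_j+g_j',$$
where $g_j$ and $g'_j$ involve only variables smaller than $t_j$, and $g_{2h}$ is a non-zero constant. Attach $g_j$ to the ancestor of the leaf at depth $j$.

Call a node *alive* if some polynomial attached to it is non-zero at $(u_k,v_k)$, and *dead* otherwise. All leaves are alive. If $Q$ vanishes, the root is dead, so some dead node has only live children.

Fix a node of depth $j$, and reveal the variables from smallest to largest. Just before the variable $t$ of a child is revealed, we know whether that child is alive. If it is, some polynomial attached to our node has become a non-constant linear function of $t$ alone. This is non-zero with conditional probability at least $\Lambda/n_{j+1}$. Hence the node is dead with only live children with probability at most
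$$(1-\Lambda/n_{j+1})^{\beta n_{j+1}}\le\exp(-\beta\Lambda).$$
There are at most $2hN^h$ internal nodes. □

For $y\in\mathbb R^\Omega$, let $\partial_y$ be the derivative in direction $y$, and let $L_y=\{\ell\in L:\ell(y)=0\}$. For a subspace $P\subseteq S^h(L)$, define
$$P_y=(\partial_yP)\cap S^{h-1}(L_y).$$

LEMMA 3.2. *Fix $L$ of dimension $s\ge\varepsilon N$ and $P\subseteq S^h(L)$, where $1\le h\le d$, and let $y=y_k$. Except with negligible probability, $\dim L_y=s-1$ and the codensity of $P_y$ in $S^{h-1}(L_y)$ exceeds that of $P$ by at most $1/(8d)$.*

PROOF. Let $c$ be the codimension of $P$. For $w\in\mathbb R^\Omega$, let $c(w)$ be the codimension of $\partial_wP$ in $S^{h-1}(L)$. We claim that if $w_1,\dots,w_r$ are independent as functionals on $L$, then
$$c(w_1)+\dots+c(w_r)\le hc.\tag{2}$$

Choose a basis $\ell_1,\dots,\ell_s$ of $L$ with $\ell_j(w_i)=1$ for $j=i$ and $0$ otherwise. Then $\partial_{w_i}=\partial/\partial\ell_i$. Fix a monomial order. Exactly $c$ monomials of degree $h$ are not leading monomials of $P$. If $\ell_i\mu$ is the leading monomial of $f$, then $\mu$ is the leading monomial of $\partial f/\partial\ell_i$. So $c(w_i)$ is at most the number of non-leading monomials divisible by $\ell_i$. A monomial of degree $h$ has at most $h$ variables, and (2) follows.

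Put $\gamma=1/(16d)$, and call $w$ *bad* if $c(w)>hc/((1-\gamma)s)$. By (2), a maximal independent family of bad functionals has fewer than $(1-\gamma)s$ members. Hence some subspace of $L$ of dimension at least $\gamma s$ vanishes on all bad vectors. Since $\psi$ is injective on linear forms, Lemma 3.1 shows that this subspace does not vanish at $y$, except with negligible probability.

In that case $y$ is not bad and $\dim L_y=s-1$. The codimension of $P_y$ in $S^{h-1}(L_y)$ is at most $c(y)$. Its codensity is therefore at most that of $P$ multiplied by
$$\frac{(s+h-1)(s+h-2)}{(1-\gamma)s(s-1)}\le1+2\gamma.\qquad\square$$

### 3.3. The Equations of the Layers

The linear forms that vanish on all the $y_l$ with $l\ne k$ form a space of dimension at least $\varepsilon N$. By Lemma 3.1, the $y_k$ are linearly independent except with negligible probability. In that case we write the points of $W$ as $\sum_kz_ky_k$. The restrictions to $W$ of the members of $I$ then form a homogeneous ideal $J$ of $\mathbb R[z_1,\dots,z_K]$. A monomial is *mixed* if it contains at least two different variables.

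LEMMA 3.3. *Let $D=d^2$. Except with negligible probability, the part $J_D$ of $J$ of degree $D$ is the span of the mixed monomials of degree $D$.*

PROOF. Use the lexicographic order with $z_1>\dots>z_K$. We prove two facts, each of which fails with negligible probability.

FACT 1. *For any $a_1<\dots<a_d$, the monomial $z_{a_1}\cdots z_{a_d}$ is a leading monomial of $J$.*

Condition on the other $K-d$ layers. For $0\le i\le d$, let $L_i$ be the space of linear forms that vanish on every $y_k$ with $k\notin\{a_{i+1},\dots,a_d\}$. Each $L_i$ has dimension at least $\varepsilon N$. Put
$$P^0=I\cap S^d(L_0),\qquad P^i=(P^{i-1})_{y_{a_i}}\subseteq S^{d-i}(L_i).$$
Reveal $y_{a_1},\dots,y_{a_d}$ in turn. Both $L_{i-1}$ and $P^{i-1}$ are known before $y_{a_i}$ is revealed. By (1) and Lemma 3.2, $P^d$ has codensity at most $3/8$ in the one-dimensional space of constants. Hence $1\in P^d$.

Working backwards, choose $f_i\in P^i$ with $f_d=1$ and $\partial_{y_{a_i}}f_{i-1}=f_i$. The restriction $F_i$ of $f_i$ to $W$ involves only $z_{a_{i+1}},\dots,z_{a_d}$, and $\partial F_{i-1}/\partial z_{a_i}=F_i$. Therefore
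$$F_{i-1}=z_{a_i}F_i+(\text{a polynomial in }z_{a_{i+1}},\dots,z_{a_d}).$$
So $F_0\in J$ has the required leading monomial. A union bound over the at most $N^d$ index sets proves Fact 1.

FACT 2. *For any $a\ne b$, we have $z_az_b^{d-1}\in J$.*

Condition on the other $K-2$ layers, and let $L$ be the space of linear forms that vanish on them. Its dimension $s$ is at least $\varepsilon N$. Let
$$\kappa_h=\dim\psi(S^h(L))/\dim S^h(L).$$
Then $\kappa_1=1$, and $\kappa_d\le1/4$ by (1). So $\kappa_{h-1}-\kappa_h\ge3/(4d)$ for some $2\le h\le d$.

The space $P=I\cap S^h(L)$ has codensity $\kappa_h$. Reveal $y_a$ and apply Lemma 3.2. Since $S^{h-1}(L_{y_a})$ has codensity at most $d/s\le1/(8d)$ in $S^{h-1}(L)$, the space $P_{y_a}$ has codensity at most $\kappa_h+1/(4d)$ in $S^{h-1}(L)$. Consequently,
$$\dim\psi(P_{y_a})\ge\Big(\kappa_{h-1}-\kappa_h-\frac1{4d}\Big)\dim S^{h-1}(L)\ge\frac{(\varepsilon N)^{h-1}}{2d\,(h-1)!}.$$

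Now reveal $y_b$. By Lemma 3.1, some $g\in P_{y_a}$ has $g(y_b)\ne0$. Choose $f\in P$ with $\partial_{y_a}f=g$. The restriction of $f$ to $W$ is
$$g(y_b)z_az_b^{h-1}+f(y_b)z_b^h,$$
and $f(y_b)=0$ because $f\in I$. Multiplying by $z_b^{d-h}$ and taking a union bound over the pairs proves Fact 2.

A mixed monomial of degree $d^2$ has at least $d$ different variables or has an exponent of at least $d$. It is thus divisible by a monomial from one of the two facts, and so it is a leading monomial of $J_D$. Hence $\dim J_D$ is at least the number of mixed monomials. Conversely, the coefficient of $z_k^D$ in the restriction of a form $f\in I$ of degree $D$ is $f(y_k)=0$. □

### 3.4. The Algorithm

PROOF OF THEOREM 3.1. Assume the conclusions of Lemmas 2.1 and 3.3. Compute a basis of $W$, and let $p_k\in\mathbb Q^K$ be the unknown coordinate vector of $y_k$ in this basis. The part of $I$ of degree $D$ is spanned by the differences of monomials with equal images under $\psi$. Restricting these to $W$ gives $J_D$.

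Next compute the quadratic forms on $W$ whose products with all forms of degree $D-2$ lie in $J_D$. By Lemma 3.3, these are exactly the quadratic forms that vanish at all the $y_k$. Their annihilator among the symmetric matrices is the span of the $p_kp_k^T$. Let $M_1,\dots,M_K$ be a basis of it.

We finish by simultaneous diagonalization [17]. Write
$$M(\tau)=\sum_i\tau^{i-1}M_i=\sum_k\lambda_k(\tau)p_kp_k^T.$$
The $\lambda_k$ are linearly independent polynomials of degree less than $K$. So $M(\tau)$ is invertible for some $\tau\in\{0,\dots,K^2\}$, and the ratios $\lambda_k(\tau')/\lambda_k(\tau)$ are distinct for some $\tau'\in\{0,\dots,K^3\}$. We try all such pairs. For a good pair, $M(\tau')M(\tau)^{-1}$ has distinct rational eigenvalues, which are found by factoring its characteristic polynomial [16], and its eigenvectors are the multiples of the $p_k$. Scaling to 0–1 arrays gives the $y_k$. After Lemma 2.1, all of this takes time $N^{O(1/\varepsilon^2)}$. This proves (i).

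By Lemma 2.1(ii), the layers of a model as in (ii) span a space containing $W$. Since $\dim W=K$, they form a basis of $W$. Each of them is a zero of $J_D$ and so has only one non-zero coordinate $z_k$. Being a 0–1 array, it equals $y_k$. This proves (ii).

Under the hypothesis of (iii), $Y_k$ misses the observed part of a given row with probability at most $\exp(-\varepsilon\Lambda)$. So, except with negligible probability, $X_k$ is the set of rows in which $y_k$ is non-zero. The same argument gives $Y_k$. □

## 4. Inferring Layers with Gene and Condition Effects

### 4.1. The Result

In this section all cells are observed, and every layer has one of the three non-uniform forms, fixed in advance. Let $\mathcal G$ be the set of layers with gene effects and $\mathcal C$ the set of layers with condition effects. A layer with both effects belongs to both sets.

THEOREM 4.1. *For every $\varepsilon$ there are a constant $C$ and a deterministic polynomial-time algorithm with the following property. Let each gene join each layer with probability $\rho$, and each condition with probability $\sigma$, all independently. Suppose that*
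$$\Lambda/m\le\rho\le1/\Lambda,\qquad\Lambda/n\le\sigma\le1/\Lambda,\qquad\rho m|\mathcal G|+\sigma n|\mathcal C|\le(1-\varepsilon)mn.$$
*Under the Precision Assumption, the following hold with probability at least $1-1/N$.*

*(i) The algorithm outputs all pairs $(X_k,Y_k)$ and the form of each layer.*

*(ii) The sum of the spaces $E_k$ is direct, so exact data give the matrices $B_k$ by linear algebra.*

*(iii) No plaid model with fewer free parameters is within distance $\eta$ of $\tilde A$.*

The left side of the last hypothesis is the expected number of parameters. In particular, $K\le N$.

The proof considers smaller models as well. A *state* $\omega=(m',n',k)$ stands for the random model with $m'\le m$ genes, $n'\le n$ conditions and the first $k$ layers, with the same $\rho$ and $\sigma$. Put $r_k=\rho|\mathcal G\cap[k]|$ and $c_k=\sigma|\mathcal C\cap[k]|$. The *slack* of the state is
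$$\Phi(\omega)=m'n'-m'r_k-n'c_k,$$
the number of entries minus the expected number of parameters. A state is *safe* if $\Phi(\omega)\ge\varepsilon N/2$. In a safe state,
$$n'-r_k\ge\varepsilon n/2\quad\text{and}\quad m'-c_k\ge\varepsilon m/2.\tag{3}$$

The *deficiency* of a model is $\sum_l\dim E_l-\dim\sum_lE_l$. Let $\Delta(\omega)$ be its expectation. In every state, $0\le\Delta(\omega)\le N$. For the rest of this section, put
$$\delta=\varepsilon/16,\qquad\gamma=\delta\varepsilon/4,\qquad t=\lceil2/\gamma\rceil+2.$$

### 4.2. The Spaces of Single Genes

For a gene $i$ in a given model, let $S_i$ be the set of layers in $\mathcal G$ that contain $i$. Let $V_i$ be the span of the $v_l$ with $l\in S_i$. The next lemma also holds with genes and conditions exchanged.

LEMMA 4.1. *Let $(m',n',k)$ be safe, and let $0\le q\le(1-\delta)(n'-r_k)$. Let $v^1,\dots,v^q$ be additional independent vectors distributed like the $v_l$, and let $V^*$ be their span. Except with negligible probability, the following hold.*

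*(i) Each $X_l$ has between $t$ and $2\rho m$ elements, and no $X_l$ contains another.*

*(ii) For each gene $i$, the vectors $v_l$ $(l\in S_i)$ and $v^1,\dots,v^q$ are linearly independent.*

*(iii) For every set $X$ of at least $t$ genes,*
$$\bigcap_{i\in X}(V_i+V^*)=V^*+\operatorname{span}\Big\{v_l:l\in\bigcap_{i\in X}S_i\Big\}.$$

PROOF. The mean of $|X_l|$ lies between $\varepsilon\Lambda/2$ and $\rho m$. Also, $\Pr(X_l\subseteq X_{l'})\le\exp(-\rho m'/2)$ for $l\ne l'$. Chernoff's bound and a union bound give (i).

The mean of $|S_i|$ is $r_k\le n$. For $i\ne i'$, the mean of $|S_i\cap S_{i'}|$ is $\rho r_k\le n/\Lambda$. By Chernoff's bound, we may fix the gene memberships and assume that
$$|S_i|\le r_k+\gamma n,\qquad|S_i\cap S_{i'}|\le\gamma n/(2t).$$
Let $S_i^+$ consist of $S_i$ and the indices of the additional vectors. By (3), $|S_i^+|\le n'-\gamma n$. For an index set $S$, write $V(S)$ for the span of its vectors.

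A subspace of codimension $c$ contains a fresh random vector with probability at most $(1-\sigma)^c$, because $c$ of the coordinates of its members are determined by the others [19]. For $c\ge\gamma n/2$ this is negligible. Hence any fixed family of at most $n'-\gamma n/2$ of our vectors is independent, except with negligible probability. This gives (ii).

For (iii), fix $t$ genes and number them $1,\dots,t$. Put
$$P_j=\bigcap_{i\le j}V(S_i^+),\qquad O_j=S_j^+\cap\bigcup_{i<j}S_i^+.$$
For $j\ge2$, reveal the vectors of $S_j^+\setminus O_j$ one at a time and add them to $P_{j-1}+V(O_j)$, a space that does not depend on them. Except with negligible probability, each one raises the dimension as long as the codimension is at least $\gamma n/2$. One of two cases therefore occurs.

*Case 1: every added vector raises the dimension.* Then $P_j\subseteq V(O_j)$.

*Case 2: $P_{j-1}+V(S_j^+)$ has codimension less than $\gamma n/2$.* Since $\dim V(S_j^+)\le n'-\gamma n$, we get $\dim P_j\le\dim P_{j-1}-\gamma n/2$.

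As $t-1>2/\gamma$, Case 1 occurs for some $j$. Apart from the additional indices, $O_j$ has at most $\gamma n/2$ members. So $|O_j\cup S_i^+|\le n'-\gamma n/2$ for every gene $i$, and we may assume that all these families are independent. For every $X\supseteq\{1,\dots,t\}$, it follows that
$$\bigcap_{i\in X}V(S_i^+)=\bigcap_{i\in X}\big(V(O_j)\cap V(S_i^+)\big)=\bigcap_{i\in X}V(O_j\cap S_i^+)\subseteq V\Big(\bigcap_{i\in X}S_i^+\Big).$$
The reverse inclusion is clear. A union bound over the at most $m^t$ choices of $t$ genes finishes the proof. □

### 4.3. Independence of the Layers

We define a random step from a safe state $\omega=(m',n',k)$ with $k\ge1$ to a state $\omega'$. Put
$$q=\lfloor(1-\delta)(n'-r_{k-1})\rfloor,\qquad q'=\lfloor(1-\delta)(m'-c_{k-1})\rfloor.$$
Let $s$ be a binomial $(m',\rho)$ variable capped at $\lfloor2\rho m\rfloor$, and let $s'$ be a binomial $(n',\sigma)$ variable capped at $\lfloor2\sigma n\rfloor$. Then
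$$\omega'=\begin{cases}(m'-s,\;n',\;k-1)&\text{with probability }\mathbf 1[k\in\mathcal G]/q,\\(m',\;n'-s',\;k-1)&\text{with probability }\mathbf 1[k\in\mathcal C]/q',\\(m',\;n',\;k-1)&\text{otherwise.}\end{cases}$$
Each step removes a layer, and occasionally it also removes as many genes or conditions as a layer contains.

LEMMA 4.2. *For a safe state $\omega$ with $k\ge1$, we have $\Delta(\omega)\le\mathbb E\,\Delta(\omega')$ up to a negligible additive term.*

PROOF. Write $X,Y,u,v$ for the sets and vectors of layer $k$, and let $F=\sum_{l<k}E_l$. Then
$$\Delta(m',n',k)=\Delta(m',n',k-1)+\mathbb E\dim(F\cap E_k).\tag{4}$$

Define $S_i$ and $V_i$ from the first $k-1$ layers. Let $F_X$ be the space of matrices in $F$ that are supported on the rows $X$. It contains
$$T=\bigoplus_{i\in X}e_i\otimes V_i.$$
Let $\phi$ be the deficiency of the first $k-1$ layers, and let $\phi_X$ be their deficiency after the genes in $X$ are deleted. For a vector $w$, put
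$$H(w)=\{\alpha\in\mathbb R^X:\alpha\otimes w\in F+u\otimes\mathbb R^{n'}\}.$$
This space contains $u$.

Take independent copies $v^1,\dots,v^q$ of $v$. Assume Lemma 4.1(i) for all $k$ layers, and Lemma 4.1(ii) and (iii) for the safe state $(m',n',k-1)$. Then the following two facts hold.

FACT 1. $\dim(F_X/T)=\phi_X-\phi$.

Suppose that $\alpha\otimes v_l+u_l\otimes\beta\in E_l$ is supported on the rows $X$, where $l<k$. There is a gene $i\in X_l\setminus X$, and its row gives $\beta=-\alpha_iv_l$. Thus the members of $E_l$ supported on the rows $X$ form the space $\mathbb R^{X_l\cap X}\otimes v_l$ if $l\in\mathcal G$, and the zero space otherwise. By Lemma 4.1(ii), the dimensions of these spaces add up to $\dim T$.

Consider the map on $\bigoplus_{l<k}E_l$ that adds the components and deletes the rows $X$. Adding first shows that its kernel has dimension $\phi+\dim F_X$. Deleting first shows that this dimension is $\dim T+\phi_X$. Fact 1 follows.

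FACT 2. *Each of the sums*
$$\sum_{h=1}^q\dim\big(F\cap(\mathbb R^X\otimes v^h)\big)\quad\text{and}\quad\sum_{h=1}^q\dim\big(H(v^h)/\mathbb Ru\big)$$
*is at most $\dim(F_X/T)$.*

By Lemma 4.1(ii), applied row by row, the sum of $T$ and the spaces $\mathbb R^X\otimes v^h$ is direct. This gives the first bound.

For the second, put $U=u\otimes\mathbb R^{n'}$ and consider the map
$$\bigoplus_hH(v^h)\longrightarrow(F_X+U)/(T+U),\qquad(\alpha^h)\longmapsto\sum_h\alpha^h\otimes v^h.$$
If $(\alpha^h)$ is in its kernel, there is a vector $\beta$ such that
$$\sum_h\alpha_i^hv^h-\beta\in V_i\qquad\text{for every }i\in X.$$
Thus $\beta\in\bigcap_{i\in X}(V_i+V^*)$. We have $|X|\ge t$, and no earlier layer contains $X$. So Lemma 4.1(iii) gives $\beta\in V^*$. Since $V_i\cap V^*=0$, we get $\sum_h\alpha_i^hv^h=\beta$ for every $i\in X$. Hence each $\alpha^h$ is a multiple of $u$. The target of the map has dimension at most $\dim(F_X/T)$, and Fact 2 follows.

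We now take expectations. All the dimensions and deficiencies above are at most $2N^2$, so the exceptional event contributes a negligible amount. Each term in Fact 2 has the same distribution as the corresponding term for $v$. Since $X$ is independent of the earlier layers, $\mathbb E\phi_X=\mathbb E\Delta(m'-|X|,n',k-1)$, and replacing $|X|$ by $s$ causes a negligible error. Hence, up to negligible terms, both $\mathbb E\dim(F\cap(\mathbb R^X\otimes v))$ and $\mathbb E\dim(H(v)/\mathbb Ru)$ are at most
$$\frac1q\big(\mathbb E\Delta(m'-s,n',k-1)-\Delta(m',n',k-1)\big).\tag{5}$$
By symmetry, and again up to a negligible term, $\mathbb E\dim(F\cap(u\otimes\mathbb R^Y))$ is at most
$$\frac1{q'}\big(\mathbb E\Delta(m',n'-s',k-1)-\Delta(m',n',k-1)\big).\tag{6}$$

If layer $k$ has only one kind of effect, then (5) or (6) bounds the last term of (4). Suppose it has both. If $\alpha\otimes v+u\otimes\beta\in F\cap E_k$, then $\alpha\in H(v)$. Reducing modulo $u\otimes\mathbb R^Y$, which contains $u\otimes v$, we obtain
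$$\dim(F\cap E_k)\le\dim(H(v)/\mathbb Ru)+\dim\big(F\cap(u\otimes\mathbb R^Y)\big).$$
So the sum of (5) and (6) bounds the last term of (4). In each case this is the stated inequality. □

The probabilities $1/q$ and $1/q'$ are such that the walk almost conserves the slack on average. This is the source of the optimal constant.

LEMMA 4.3. *If $\Phi(\omega)\ge7\varepsilon N/8$, then $\Delta(\omega)$ is negligible.*

PROOF. Run the walk from $\omega$ until no layer is left or the state is unsafe. The deficiency is zero when no layer is left. By Lemma 4.2, $\Delta(\omega)$ is at most $N$ times the probability of reaching an unsafe state, plus a negligible term.

A step from $(m',n',k)$ changes the slack by $\mu_k-Z_k$, where
$$\mu_k=\rho m'\,\mathbf 1[k\in\mathcal G]+\sigma n'\,\mathbf 1[k\in\mathcal C],$$
and $Z_k$ equals $s(n'-r_{k-1})$, $s'(m'-c_{k-1})$ or $0$ in the three cases of the step. Let $\bar Z_k$ be the expectation of $Z_k$ given the past. By (3) and the choice of $q$ and $q'$,
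$$0\le Z_k\le2N/\Lambda,\qquad\bar Z_k\le(1+2\delta)\mu_k,\qquad\sum_k\mu_k\le N.$$
At every time the slack is therefore at least
$$7\varepsilon N/8-2\delta N-\sum(Z_k-\bar Z_k),$$
where the sum is over the steps taken so far. An unsafe state can be reached only if this martingale sum exceeds $\varepsilon N/4$.

Freedman's inequality [9] states that a martingale starting at zero, with increments bounded by $a$ in absolute value and total conditional variance at most $b$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2ax+2b))$. Here we may take $a=2N/\Lambda$, $b=4N^2/\Lambda$ and $x=\varepsilon N/4$. The probability is at most $\exp(-\varepsilon^2\Lambda/144)$. □

### 4.4. The Algorithm

PROOF OF THEOREM 4.1. Lemma 4.3 applies to the states $(m,n,K)$, $(m-1,n,K)$ and $(m,n-1,K)$. The deficiency is a non-negative integer. So, except with negligible probability, the sum of the $E_k$ is direct and remains direct after any one gene or condition is deleted. This proves (ii). Every plaid model lies in a space that is spanned by 0–1 matrices and has dimension at most its number of free parameters. Hence (iii) follows from Lemma 2.1(ii).

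For (i), assume also the conclusions of Lemma 4.1 for $(m,n,K)$ with $q=0$. If a matrix in $W$ is supported on row $i$, then so is each of its components, since the sum remains direct without gene $i$. Every layer has a gene other than $i$. As in Fact 1 of Lemma 4.2, it follows that
$$W\cap(e_i\otimes\mathbb R^n)=e_i\otimes V_i.$$
We compute $W$ by Lemma 2.1, and from it all the $V_i$.

For each set $X$ of $t$ genes, compute $P=\bigcap_{i\in X}V_i$. By Lemma 4.1, the vectors $v_k$ with $k\in\mathcal G$ and $X\subseteq X_k$ form a basis of $P$. Moreover, any intersection of $P$ with further spaces $V_i$ is spanned by a part of this basis. We find the basis vectors one at a time.

Let $P'\ne P$ be the span of those already found. Start with $Q=P$. For $i=1,\dots,m$, replace $Q$ by $Q\cap V_i$ unless this intersection is contained in $P'$. The final $Q$ contains some basis vector $v_k\notin P'$. Every $i\in X_k$ caused a replacement, since $Q\cap V_i$ contained $v_k$ at that time. By Lemma 4.1(i) and (iii),
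$$Q\subseteq\bigcap_{i\in X_k}V_i=\mathbb Rv_k.$$
Scaling gives $v_k$. The same lemma gives $X_k=\{i:v_k\in V_i\}$.

Every layer has at least $t$ genes, so all layers in $\mathcal G$ are found. The layers in $\mathcal C$ are found symmetrically. Distinct layers have distinct gene sets, so a layer has both effects exactly when it appears in both lists. After Lemma 2.1, the running time is $N^{O(1/\varepsilon^2)}$. □

## 5. Necessity of the Assumptions

The reduction in [22] relies on a numerical coincidence among the entries, so one might expect random weights alone to remove the hardness. They do not.

THEOREM 5.1. *Consider complete and exact matrices that are sums of $K\le\varepsilon mn$ arbitrary uniform layers, with positive integer weights satisfying the Precision Assumption for $\eta=1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds an exact model with at most $K$ uniform layers with probability at least $2/3$ for every such distribution.*

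PROOF. We reduce from SET SPLITTING [10, SP4]. Given a family of triples in $[q]$, the task is to find $x\in\{0,1\}^q$ such that $\sum_{i\in\tau}x_i\in\{1,2\}$ for every triple $\tau$. (A set $\{a,b\}$ of size two can be replaced by the triples $\{a,b,c\}$, $\{a,b,c'\}$, $\{a,b,c''\}$ and $\{c,c',c''\}$ with new elements $c,c',c''$.)

Use $\lceil1/\varepsilon\rceil$ rows, all zero except the first. The columns are $0,1,\dots,q$ and one column for each triple. Suppose that $x$ is a solution, and define $K=q+1$ layers in the first row. Layer $i\ge1$ contains column $i$ and the triples that contain $i$. Layer $0$ contains column $0$, the columns $i$ with $x_i=1$, and the triples with $\sum_{i\in\tau}x_i=2$.

Let $b_0$ be uniform on $[2^\nu]$, and let the other weights be uniform on $[2^{2\nu}]$. The entries are
$$a_0=b_0,\qquad a_i=b_i+x_ib_0,\qquad a_\tau=\sum_{i\in\tau}a_i-a_0.$$
The distribution of $(a_0,\dots,a_q)$ is within total variation distance $q2^{-\nu}$ of that of $(b_0,\dots,b_q)$. So we can sample the matrix, up to this error, without knowing $x$.

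By Lemma 2.1(ii), with probability at least $1-2^{-N^2}$ the layers of any exact model with at most $K$ layers form a basis of $W$. One of them contains column $0$. Like every member of $W$, it satisfies $a_\tau=\sum_{i\in\tau}a_i-a_0$. Its entries are 0 or 1, so its entries in columns $1,\dots,q$ split every triple. A proposed splitting can be checked, and hence SET SPLITTING is in RP. □

REMARKS. (1) The leading constant in Theorems 3.1 and 4.1 cannot be improved. If there are more free parameters than observed entries, then different choices of the matrices $B_k$ give the same data. Moreover, the model with one layer for each observed cell has fewer free parameters.

(2) No algorithm can achieve Theorem 3.1 with low precision. Let all cells be observed, let the memberships be fair coins, and let the weights be integers in $[2^p]$. The matrix takes at most $(K2^p+1)^N$ values, while any unordered list of pairs $(X_k,Y_k)$ has probability at most $K!\,2^{-K(m+n)}$. Recovery with probability $1/2$ therefore requires
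$$p\ge K(m+n)/N-O(\log N).$$
For $K=\Theta(N)$, this is $\Omega(m+n)$ bits.

(3) Theorem 4.1 cannot be extended to adversarial layers under a bound on the number of parameters alone. If more than $n$ layers with gene effects share one gene, then their spaces are linearly dependent.

## 6. Conclusion

Given high-precision data, a plaid model can be inferred in polynomial time almost up to the point where its parameters outnumber the entries. For uniform layers this holds after a slight perturbation of any model, and with missing data. For layers with gene or condition effects it holds for random supports over a wide range of sizes.

Several questions remain. For $\Theta(mn)$ uniform layers, the precision needed lies between $\Omega(m+n)$ and $O(N^2\log N)$ bits, and we do not know where efficient inference begins. The exponents of our running times depend on $\varepsilon$. Finally, our theorems do not cover mixtures of uniform and non-uniform layers, or non-uniform layers that contain a constant fraction of the genes or conditions.

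## References

[1] N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi and S. Vempala, Smoothed analysis of discrete tensor decomposition and assemblies of neurons, in *Proceedings of NeurIPS 2018*.

[2] G. Bresler, C. Guo and Y. Polyanskiy, Thresholds for reconstruction of random hypergraphs from graph projections, in *Proceedings of COLT 2024*.

[3] S. Chen, Z. Song, R. Tao and R. Zhang, Symmetric sparse Boolean matrix factorization and applications, arXiv:2102.01570.

[4] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, The rank of sparse random matrices, in *Proceedings of SODA 2020*.

[5] J.-S. Coron and A. Gini, A polynomial-time algorithm for solving the hidden subset sum problem, in *Proceedings of CRYPTO 2020*.

[6] D. Cox, J. Little and D. O'Shea, *Ideals, Varieties, and Algorithms* (4th edn.), Springer, 2015.

[7] J. Dastidar, T. Weicht and A. S. Wein, Improving the threshold for finding rank-1 matrices in a subspace, arXiv:2504.17947.

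[8] H. Derksen, N. Johnston and B. Lovitz, X-arability of mixed quantum states, preprint, 2024.

[9] D. A. Freedman, On tail probabilities for martingales, *Ann. Probab.* **3** (1975), 100–118.

[10] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, San Francisco, CA, 1979.

[11] N. Johnston, B. Lovitz and A. Vijayaraghavan, Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond, in *Proceedings of FOCS 2023*; arXiv:2212.03851.

[12] A. Kipnis and A. Shamir, Cryptanalysis of the HFE public key cryptosystem by relinearization, in *Proceedings of CRYPTO '99*.

[13] R. Kueng and J. A. Tropp, Binary component decomposition, Part II: the asymmetric case, preprint, 2019.

[14] J. C. Lagarias and A. M. Odlyzko, Solving low-density subset sum problems, *J. ACM* **32** (1985), 229–246.

[15] L. Lazzeroni and A. Owen, Plaid models for gene expression data, *Statist. Sinica* **12** (2002), 61–86.

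[16] A. K. Lenstra, H. W. Lenstra, Jr. and L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* **261** (1982), 515–534.

[17] S. E. Leurgans, R. T. Ross and R. B. Abel, A decomposition for three-way arrays, *SIAM J. Matrix Anal. Appl.* **14** (1993), 1064–1083.

[18] P. Nguyen and J. Stern, The hardness of the hidden subset sum problem and its cryptographic implications, in *Proceedings of CRYPTO '99*.

[19] A. M. Odlyzko, On subspaces spanned by random selections of ±1 vectors, *J. Combin. Theory Ser. A* **47** (1988), 124–133.

[20] M. Slawski, M. Hein and P. Lutsik, Matrix factorization with binary components, in *Proceedings of NIPS 2013*.

[21] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004), 385–463.

[22] J. Tan, K. S. Chua, L. Zhang and S. Zhu, Algorithmic and complexity issues of three clustering methods in microarray data analysis, *Algorithmica* **48** (2007), 203–219.

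[23] I. Zadik, M. J. Song, A. S. Wein and J. Bruna, Lattice-based methods surpass sum-of-squares in clustering, in *Proceedings of COLT 2022*; arXiv:2112.03898.
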